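\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Q}{\mathcal{Q}}

\begin{document}

\title{Exact multipliers for nonconvex quadratically constrained quadratic programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask what degree the Lagrange multipliers of a nonconvex quadratically constrained quadratic program must have if the minimum of the Lagrangian over the box is to equal the optimal value. Affine multipliers fail for an open set of constraints. Our main result is that quadratic multipliers suffice. For arbitrary quadratic and linear constraint functions, with inequalities written by slack variables, and for all right-hand sides outside an algebraic hypersurface, \emph{every} quadratic objective has exact quadratic multipliers. Their size is bounded linearly in that of the objective. We also show that a quadratic function which is non-negative on a generic standard-form polytope extends to a cubic which is non-negative on the orthant. Finally, we treat the exceptional right-hand sides. For $p$ regular linear equations the worst-case degree is exactly $p+\nu$, where $\nu$ counts the variables that reach both of their bounds on the optimal set.
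\end{abstract}

\noindent\textbf{Keywords:} Quadratically constrained quadratic programming; Polynomial Lagrange multipliers; Dual attainment; Augmented Lagrangian

\section{Introduction}
Our subject is the quadratically constrained quadratic program
\begin{equation}\tag{QCQP}\label{P}
\begin{array}{ll}
\min & q_0(x)\\
\text{s.t.} & q_i(x)\leq b_i,\quad i=1,\dots,m,\\
& Ax=d,\\
& x\in B=[0,1]^n,
\end{array}
\end{equation}
where $q_i(x)=x^TQ_ix+2c_i^Tx$, the symmetric matrices $Q_i$ may be indefinite, and $A$ has $p$ rows. We write $F$ for the feasible set, assumed non-empty, $\ell^*$ for the optimal value, and $\X=\{x\in B: Ax=d\}$. The case $m=0$ is called (QP).

With constant multipliers, the Lagrangian dual of \eqref{P} usually has a gap. A classical remedy is to let the multipliers depend on $x$. The exact penalty functions of Fletcher and of Di Pillo and Grippo use rational multiplier functions under a constraint qualification \cite{Fletcher,DG}. For nonsingular constraints, Nie showed that the KKT multipliers are polynomials in the KKT point \cite{Nie}. For (QP), his construction gives degree at most $n+p+1$.

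Zamani built bounds from multipliers of low degree: affine ones for his quadratic bounds, and quadratic ones for his cubic bounds \cite{Za0,Za}. One of the quadratic bounds keeps the box as the ground set:
\begin{equation}\label{L}
\begin{array}{ll}
\sup & \ell\\
\text{s.t.} & q_0(x)-\ell+\sum_{i=1}^m\lambda_i(q_i(x)-b_i)+\alpha(x)^T(Ax-d)\geq0\quad\forall x\in B,\\
& \lambda\in\R^m_+,\quad \alpha:\R^n\to\R^p\ \text{affine}.
\end{array}
\end{equation}
He proves that \eqref{L} has value $\ell^*$ for (QP), also with binary variables. The proof of \cite[Theorem 2.2]{Za} passes through the identity
\begin{equation}\label{ID}
\Q_+(\X)=\Q_+(B)+\{\alpha(x)^T(Ax-d):\ \alpha\ \text{affine}\},
\end{equation}
where $\Q_+(S)$ is the cone of quadratic functions that are non-negative on $S$. The separation argument used there gives \eqref{ID} only up to closure. This is enough for the value of \eqref{L}, but it does not produce multipliers. In the copositive setting, it is known that they may be missing. Martin, Powell and Jacobson showed that a form which is non-negative on a polyhedral cone need not come from a copositive matrix \cite{MPJ}. Cifuentes, Dey and Xu showed that the copositive dual of a bounded mixed-binary program need not be attained \cite{CDX}.

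The step from quadratic to cubic bounds in \cite{Za} suggests a question: \emph{do quadratic multipliers exist where affine ones do not, and if not, what degree is needed?}

Our main result, Theorem \ref{T1}, says that degree two is enough for all right-hand sides $(b,d)$ outside an algebraic hypersurface. The degree is independent of $n$, $m$ and $p$, and the quadratic constraints are dualized too. Nothing is assumed about the objective, so the optimal set may be infinite and second-order sufficient conditions may fail. Moreover, one penalty parameter serves all objectives of norm at most one. Degree two is optimal, because \eqref{ID} fails for an open set of $(A,d)$. We know of no earlier degree bound for general constraints that holds for all objectives and is independent of the size of the problem.

The exceptional right-hand sides are not explained by a failure of constraint qualifications. For (QP) under Nie's nonsingularity condition, we show that the worst-case degree is exactly $p+\nu$, where $\nu$ is the number of variables that reach both of their bounds on the optimal set. In particular, there is a single equation which needs degree $(n+1)/4$ for $d=1$, but at most degree two for every transcendental $d$.

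Section 2 characterizes exact multipliers for (QP) and treats the affine case. Section 3 contains the main result, and Section 4 determines the worst-case degree.

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm, $e_j$ for a unit vector and $e$ for the all-ones vector. The space of polynomials of degree at most two is $\Q(\R^n)$. For $q(x)=x^TQx+2c^Tx+c'$, let $\|q\|$ be the spectral norm of $\left(\begin{smallmatrix}Q&c\\c^T&c'\end{smallmatrix}\right)$, so that
\[
|q(x)|\leq\|q\|(1+|x|^2).
\]
The degree of a polynomial map is the largest degree of its components. We allow a constant term in the objective when convenient. For the Tarski--Seidenberg theorem and other basic facts on semialgebraic sets, see \cite{BCR}.

\section{Affine multipliers}
Consider (QP), with optimal set $Z$, and put $h(x)=Ax-d$. We call $\alpha:B\to\R^p$ an \emph{exact multiplier} if
\[
q_0(x)+\alpha(x)^Th(x)\geq\ell^*\quad\forall x\in B.
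\]
The set of KKT multipliers at $z\in Z$ is
\[
\Lambda(z)=\{y\in\R^p:\ (\nabla q_0(z)+A^Ty)^T(x-z)\geq0\ \ \forall x\in B\}.
\]
It is non-empty because the constraints are linear.

We use two error bounds. By Hoffman's theorem \cite{Hoffman}, for each matrix $G$ there is $\kappa$ such that $\dist(x,\{v:Gv\leq g\})\leq\kappa|(Gx-g)_+|$ for all $x$ and all $g$ for which this polyhedron is non-empty. By the error bound of order $1/2$ for one quadratic equation on a polytope \cite{LS}, there is $\gamma>0$ with
\begin{equation}\label{QG}
q_0(x)-\ell^*\geq\gamma\dist(x,Z)^2\quad\forall x\in\X.
\end{equation}
The next proposition turns exactness into an interpolation problem. Conditions of this type for constant $\alpha$ are classical for augmented Lagrangians \cite{Rock}.

\begin{proposition}\label{p1}
Let $\alpha:B\to\R^p$ be Lipschitz continuous. If $\alpha$ is exact for (QP), then $\alpha(z)\in\Lambda(z)$ for all $z\in Z$. Conversely, if $\alpha(z)\in\Lambda(z)$ for all $z\in Z$, then $\alpha+Mh$ is exact for all large $M$.
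\end{proposition}
\begin{proof}
Let $\alpha$ be exact, $z\in Z$, $x\in B$ and $x_t=z+t(x-z)$ for $0<t\leq1$. Then
$(q_0(x_t)-\ell^*)/t+\alpha(x_t)^TA(x-z)\geq0$. Letting $t\to0$ gives $\alpha(z)\in\Lambda(z)$.

For the converse, fix $x\in B$ and a nearest point $z\in Z$. Put $\delta=|x-z|$, $\varepsilon=|h(x)|$ and $\mu=\nabla q_0(z)+A^T\alpha(z)$. Define
\[
L(v)=q_0(v)-\ell^*+\alpha(z)^Th(v)=\mu^T(v-z)+(v-z)^TQ_0(v-z).
\]
Consider the polytope of all $v$ such that $Av=d$ and each $v_j$ lies between $z_j$ and $x_j$. It contains $z$, it lies in $\X$, and $x$ violates only its equations. By Hoffman's theorem it contains a point $x'$ with $|x-x'|\leq\kappa\varepsilon$, where $\kappa$ depends only on $A$. Also $|x'-z|\leq\delta$.

Since $\alpha(z)\in\Lambda(z)$, we have $\mu_j(x_j-z_j)\geq0$ for each $j$. As $x'_j$ lies between $z_j$ and $x_j$, it follows that $\mu^T(x-x')\geq0$. Hence
\[
L(x)\geq L(x')-2\kappa\|Q_0\|\delta\varepsilon.
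\]
By \eqref{QG}, $L(x')\geq\gamma(\delta-\kappa\varepsilon)_+^2\geq\gamma\delta^2-2\gamma\kappa\delta\varepsilon$. Finally, $|(\alpha(x)-\alpha(z))^Th(x)|\leq K_0\delta\varepsilon$, where $K_0$ is a Lipschitz constant of $\alpha$. With $K=2\kappa(\|Q_0\|+\gamma)+K_0$ we get
\[
q_0(x)-\ell^*+\alpha(x)^Th(x)\geq\gamma\delta^2-K\delta\varepsilon\geq-\frac{K^2}{4\gamma}|h(x)|^2.\qedhere
\]
\end{proof}

In particular, (QP) has an affine exact multiplier whenever its optimal solution is unique. With several optimal solutions this can fail in three variables.

\begin{example}\label{ex}
Consider
\[
\begin{array}{ll}
\min & q(x)=-2x_1^2-2x_2^2-x_1x_2+3x_1+3x_2-1\\
\text{s.t.} & 2x_1+2x_2-4x_3=1,\quad x\in[0,1]^3.
\end{array}
\]
The feasible set is a pentagon. The objective is strictly concave on its plane and vanishes at the five vertices, so these form $Z$. Each vertex has one coordinate in $(0,1)$, and stationarity in this coordinate determines the KKT multiplier:
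\[
\begin{array}{c|ccccc}
 & z^1&z^2&z^3&z^4&z^5\\ \hline
\text{vertex} & (1,0,\tfrac14)&(1,1,\tfrac34)&(0,1,\tfrac14)&(\tfrac12,0,0)&(0,\tfrac12,0)\\
\text{multiplier} & 0&0&0&-\tfrac12&-\tfrac12
\end{array}
\]
An affine function vanishing at $z^1,z^2,z^3$ vanishes on the whole plane. By Proposition \ref{p1}, no affine multiplier is exact. So \eqref{ID} fails.
\end{example}

A tie between five points looks accidental. However, the maximization over $\lambda$ in \eqref{L} creates such ties in a stable way. Put
\[
\varphi(\lambda)=\min_{x\in\X}\Big\{q_0(x)+\sum_{i=1}^m\lambda_i(q_i(x)-b_i)\Big\}.
\]
Every feasible point of \eqref{L} has $\ell\leq\varphi(\lambda)$. Taking $\alpha=Mh$ with $M\to\infty$ and using compactness of $B$, we see that the value of \eqref{L} is $\sup_{\lambda\geq0}\varphi(\lambda)$. This remains true if $\alpha$ may have higher degree.

\begin{proposition}\label{p2}
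Let $n=3$ and $p=1$. Identity \eqref{ID} fails for a non-empty open set of pairs $(A,d)$. For $m=4$, there is a non-empty open set of data of \eqref{P} on which the supremum in \eqref{L} is not attained, although some point of $\X$ satisfies all quadratic constraints strictly.
\end{proposition}
\begin{proof}
The plane in Example \ref{ex} contains no vertex of $B$. For nearby $(A,d)$, the set $\X$ is therefore a pentagon whose vertices $z^j$ move continuously along the same edges of $B$. Let $\tilde q$ be close to $q$ and take equal values at these vertices. Then they are its minimizers on $\X$, and the KKT multipliers are close to those in the table. The affine function on the plane that interpolates the first three multipliers is close to zero at $z^4$. So $\tilde q$ has no affine exact multiplier.

Five points of a plane, no three of them collinear, impose independent conditions on quadratics. For the unperturbed pentagon, choose $g\in\Q(\R^3)^4$ with $g(z^j)=e_j$ for $j\leq4$ and $g(z^5)=-e$. The point $\bar x=(\frac12,\frac12,\frac14)\in\X$ has $q(\bar x)>0$. Subtracting a multiple of $q$ from each $g_i$, we may assume $g(\bar x)<0$. Take the objective $q_0=q-e^Tg$ and the constraints $g(x)\leq0$.

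Now perturb all data slightly. Strict feasibility persists. The requirement that $q_0+\lambda^Tg$ take equal values at the five vertices is a nonsingular linear system in $\lambda$. Its solution $\bar\lambda$ is close to $e$. So $\tilde q=q_0+\bar\lambda^Tg$ has no affine exact multiplier, which proves the first claim.

There are also weights $\omega_j>0$ with $\sum_j\omega_j=1$ and $\sum_j\omega_jg(z^j)=0$. Hence
\[
\varphi(\lambda)\leq\sum_j\omega_j\big(q_0(z^j)+\lambda^Tg(z^j)\big)=\sum_j\omega_jq_0(z^j).
\]
Equality forces the five values to be equal, and it holds for $\bar\lambda$ by concavity. Thus $\bar\lambda$ is the only maximizer of $\varphi$. An optimal solution of \eqref{L} would then give an affine exact multiplier for $\tilde q$, which is impossible.
\end{proof}

To close this section, we show that the obstruction disappears if $\alpha$ is only required to be affine on pieces of the box.

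\begin{proposition}
Every (QP) has a continuous piecewise affine exact multiplier.
\end{proposition}
\begin{proof}
If $Z$ meets the relative interior of a face $\Phi$ of $\X$, then $q_0$ is convex on the affine hull of $\Phi$, with minimum $\ell^*$ there. So $Z\cap\Phi$ is a polytope, and $Z$ is a finite union of polytopes. Triangulate $B$ with $Z$ as a subcomplex. Choose $\alpha(v)\in\Lambda(v)$ at the vertices in $Z$, put $\alpha(v)=0$ at the others, and interpolate affinely.

Let $z=\sum_it_iv^i$ lie in a simplex of $Z$ with vertices $v^i$, and put $\mu^i=\nabla q_0(v^i)+A^T\alpha(v^i)$. Both $q_0$ and $h$ are constant on the simplex, so $(\mu^i)^T(z-v^i)=0$. Hence $(\mu^i)^T(x-z)\geq0$ for all $x\in B$. Since $\sum_it_i\mu^i=\nabla q_0(z)+A^T\alpha(z)$, we get $\alpha(z)\in\Lambda(z)$, and Proposition \ref{p1} applies.
\end{proof}

\section{Quadratic multipliers}
We return to the general problem \eqref{P}. The idea is to let a non-negative quadratic move with the right-hand side so that it stays non-negative on the moving feasible set. Its derivatives with respect to the right-hand side are again quadratic functions of $x$, and they will be the multipliers.

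Sard-type arguments for semialgebraic set-valued maps are well established; see \cite{Ioffe,BHP}. Here we apply such an argument to the map that sends a right-hand side to its cone of non-negative quadratics. For bounds that are uniform in the objective, we use the Yomdin--Gromov algebraic lemma in the cellular form of Binyamini and Novikov. A \emph{basic cell} in $\R^N$ is a product of $N$ sets, each equal to $(0,1)$ or $\{0\}$.

\begin{lemma}[\cite{BN}]\label{YG}
Every semialgebraic subset of $(0,1)^N$ is the union of the images of finitely many semialgebraic $C^2$ maps $\phi=(\phi_1,\dots,\phi_N)$, each defined on a basic cell in $\R^N$, with the following properties. The partial derivatives of $\phi$ of order at most two are bounded. The component $\phi_i$ depends only on the first $i$ variables and is strictly increasing in the $i$th.
\end{lemma}

\begin{lemma}\label{sec}
Let $F(\theta)\subseteq\R^n$, $\theta\in\R^k$, be a family of sets with semialgebraic graph. There is a non-zero polynomial $\Delta$ such that each $\theta$ with $\Delta(\theta)\neq0$ has constants $\rho,K>0$ with the following property. For every $q\in\Q_+(F(\theta))$ with $\|q\|\leq1$, there is $\alpha\in\Q(\R^n)^k$ with $\|\alpha_i\|\leq K$ and
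\begin{equation}\label{E1}
q(x)+\alpha(x)^T\eta+K|\eta|^2(1+|x|^2)\geq0\quad\text{whenever }|\eta|\leq\rho,\ x\in F(\theta+\eta).
\end{equation}
\end{lemma}
\begin{proof}
By the Tarski--Seidenberg theorem, the set
\[
\mathcal G=\{(\theta,q)\in\R^k\times\Q(\R^n):\ \|q\|\leq1,\ q\in\Q_+(F(\theta))\}
\]
is semialgebraic. Map each coordinate of $\theta$ onto $(0,1)$ by a smooth semialgebraic diffeomorphism, and map the coefficients of $q$ into $(0,1)$ affinely. Apply Lemma \ref{YG} with the coordinates of $\theta$ listed first, and transform back. Then $\mathcal G$ is the union of the images of finitely many charts
\[
T\times U\ni(t,u)\mapsto(\tau(t),\psi(t,u)).
\]
Here $T\subseteq\R^k$ and $U$ are basic cells, $\tau$ is an injective semialgebraic $C^2$ map, and $\psi$ is a $C^2$ map with bounded first and second derivatives.

Let $E$ consist of the sets $\tau(T)$ for the charts with $\dim T<k$, together with the critical values of $\tau$ for the other charts. This set is semialgebraic, and it has measure zero by Sard's theorem. So it lies in the zero set of a non-zero polynomial $\Delta$.

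Fix $\theta$ with $\Delta(\theta)\neq0$. For every chart with $\theta\in\tau(T)$, the inverse $\tau^{-1}$ is defined and $C^2$ on an open neighbourhood of $\theta$. There are finitely many charts, so we can choose $\rho>0$ such that all these neighbourhoods contain the closed ball of radius $\rho$ about $\theta$.

Given $q$, choose a chart and $u\in U$ with $q=\psi(\tau^{-1}(\theta),u)$, and define
\[
f_\eta=\psi(\tau^{-1}(\theta+\eta),u)\in\Q(\R^n),\qquad|\eta|\leq\rho.
\]
Then $f_0=q$ and $(\theta+\eta,f_\eta)\in\mathcal G$. By the chain rule, the first and second derivatives of $\eta\mapsto f_\eta$ are bounded independently of $u$ and of the chart. Let $\alpha_i=\partial f_\eta/\partial\eta_i$ at $\eta=0$. By Taylor's theorem there is $K$, independent of $q$, with
\[
\|\alpha_i\|\leq K,\qquad\Big\|f_\eta-q-\sum_{i=1}^k\eta_i\alpha_i\Big\|\leq K|\eta|^2.
\]
Since $f_\eta(x)\geq0$ for $x\in F(\theta+\eta)$, inequality \eqref{E1} follows.
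\end{proof}

We introduce slack variables $s\in\R^m_+$ and write the constraints of \eqref{P} as $h(x,s)=0$, where
\[
h(x,s)=\big(q_1(x)+s_1-b_1,\ \dots,\ q_m(x)+s_m-b_m,\ Ax-d\big)\in\R^{m+p}.
\]

\begin{theorem}\label{T1}
Fix $q_1,\dots,q_m$ and $A$. There is a non-zero polynomial $\Delta$ on $\R^{m+p}$ such that each $(b,d)$ with $\Delta(b,d)\neq0$ has a constant $C$ with the following property. For every $q\in\Q_+(F)$ there is $\alpha\in\Q(\R^n)^{m+p}$ with $\|\alpha_i\|\leq C\|q\|$ and
\begin{equation}\label{E2}
q(x)+\alpha(x)^Th(x,s)+C\|q\|\,|h(x,s)|^2\geq0\quad\forall x\in B,\ s\in\R^m_+.
\end{equation}
\end{theorem}
\begin{proof}
Apply Lemma \ref{sec} with $k=m+p$ to the feasible sets $F(\theta)$ of \eqref{P}, where $\theta=(b,d)$. By homogeneity we may assume $\|q\|=1$. Let $\alpha$ be given by the lemma. Take $x\in B$ and $s\geq0$, and put $\eta=h(x,s)$. Then $x\in F(\theta+\eta)$ and $1+|x|^2\leq n+1$.

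If $|\eta|\leq\rho$, then \eqref{E1} gives $q(x)+\alpha(x)^T\eta\geq-K(n+1)|\eta|^2$. If $|\eta|>\rho$, then
\[
q(x)+\alpha(x)^T\eta\geq-(n+1)\big(1+K\sqrt k\,|\eta|\big)\geq-(n+1)\big(\rho^{-2}+K\sqrt k\,\rho^{-1}\big)|\eta|^2.
\]
So \eqref{E2} holds with a constant $C\geq K$ that does not depend on $q$.
\end{proof}

Take $q=q_0-\ell^*$ and $M\geq C\|q\|$. The multipliers $\alpha+Mh$ are quadratic in $(x,s)$, and the Lagrangian $q_0+(\alpha+Mh)^Th$ has minimum $\ell^*$ on $B\times\R^m_+$. Since $\|q\|\leq(n+2)\|q_0\|$, one value of $M$ works for all objectives with $\|q_0\|\leq1$. By Proposition \ref{p2}, the theorem is false with affine $\alpha$.

The slack variables can be eliminated. Write $\alpha=(\lambda,\beta)$ with $\lambda\in\Q(\R^n)^m$. Minimizing over $s$ shows that
\[
q_0+\frac1{4M}\sum_{i=1}^m\Big(\big(\lambda_i+2M(q_i-b_i)\big)_+^2-\lambda_i^2\Big)+\beta^T(Ax-d)+M|Ax-d|^2
\]
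has minimum $\ell^*$ on $B$. This is Rockafellar's augmented Lagrangian \cite{Rock}, with quadratic functions in place of constant multipliers.

For $m=0$, Theorem \ref{T1} repairs \eqref{ID} at generic $d$: each $q\in\Q_+(\X)$ is a cubic that is non-negative on $B$, plus quadratic multiples of the equations. We draw two consequences.

\begin{corollary}
Fix $A$, and let $d$ lie outside the hypersurface given by Theorem \ref{T1} for $m=0$. If quadratic $\alpha$ are admitted in \eqref{L}, then the supremum is attained for every objective in each of the following cases.
\begin{enumerate}
\item Some point of $\X$ satisfies all quadratic constraints strictly.
\item The quadratic constraints are the binary constraints $x_j(1-x_j)\leq0$, $j\in I$. In this case the value is $\ell^*$.
\end{enumerate}
\end{corollary}
\begin{proof}
By Theorem \ref{T1}, the value $\ell=\varphi(\lambda)$ is feasible for each $\lambda\geq0$. It remains to show that $\varphi$ attains its supremum. In the first case $\varphi$ is continuous, and it tends to $-\infty$ as $|\lambda|\to\infty$ in $\R^m_+$.

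In the second case put $\pi(x)=\sum_{j\in I}x_j(1-x_j)$. For $x\in\X$, let $\sigma\in\{0,1\}^I$ be a nearest binary pattern. Then $\sum_{j\in I}|x_j-\sigma_j|\leq2\pi(x)$. If some point of $\X$ has pattern $\sigma$, Hoffman's theorem bounds $\dist(x,F)$ by a multiple of this sum. Otherwise the sum is bounded away from zero on $\X$. Hence $\dist(x,F)\leq\kappa\pi(x)$ on $\X$ for some $\kappa$. As $q_0$ is Lipschitz on $B$, we get $\varphi(te)=\ell^*$ for large $t$. Since $\varphi\leq\ell^*$ on $\R^m_+$, this is the maximum.
\end{proof}

The second consequence concerns the extension problem of \cite{MPJ}. A copositive extension may not exist, but one more degree is generically enough.

\begin{corollary}
Suppose that $Ax=0$, $x\geq0$ implies $x=0$. For all $d$ outside an algebraic hypersurface, every quadratic that is non-negative on $\{x\geq0:Ax=d\}$ agrees on this polytope with a polynomial of degree at most three that is non-negative on $\R^n_+$.
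\end{corollary}
\begin{proof}
Apply Lemma \ref{sec} to $F(d)=\{x\geq0:Ax=d\}$. Let $\|q\|\leq1$ and $h=Ax-d$. By the assumption on $A$, there is $c>0$ with $1+|x|\leq c(1+|h(x)|)$ on $\R^n_+$.

The points $x\geq0$ with $|h(x)|\leq\rho$ thus form a bounded set. On it, \eqref{E1} gives $q+\alpha^Th\geq-M|h|^2$ for some $M$. At the other points of $\R^n_+$ we have $1+|x|\leq c(1+\rho^{-1})|h|$. So, after enlarging $M$,
\[
|q+\alpha^Th|\leq(1+|x|)^2\big(1+K\sqrt p\,|h|\big)\leq M(1+|x|)|h|^2
\]
there. As $|x|\leq e^Tx$ on $\R^n_+$, the polynomial $q+\alpha^Th+M(1+e^Tx)|h|^2$ has the required properties.
\end{proof}

We add two comments on Theorem \ref{T1}. First, suppose that $q_1,\dots,q_m$ and $A$ are rational. The set of $(b,d)$ at which the conclusion fails is defined by a first-order formula over $\mathbb Q$, and it has empty interior. By quantifier elimination, $\Delta$ can be chosen with rational coefficients. So the conclusion holds whenever the entries of $(b,d)$ are algebraically independent. Second, the theorem is an existence statement. It does not make minimization of the Lagrangian over $B$ tractable.

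\section{Multipliers of higher degree}
We now study (QP) with $p\geq1$ at right-hand sides that may be exceptional. We call the constraints \emph{regular} if, for every real solution $x$ of $Ax=d$, in $B$ or not, the columns of $A$ belonging to the variables that equal neither of their bounds span $\R^p$. This is Nie's nonsingularity condition \cite{Nie}, and it implies that the active gradients are linearly independent at every feasible point.

A variable is \emph{two-sided} if each of its two bounds is attained at some optimal solution. Let $\nu$ be the number of two-sided variables.

The induction in the next proof is of the kind used by Nie for polyhedra \cite[Section 4]{Nie}. We gain over the bound $n+p+1$ by discarding bounds that are inactive on $Z$, and by using that $q_0$ is constant on $Z$.

\begin{theorem}\label{T2}
A problem (QP) with regular constraints has an exact polynomial multiplier of degree at most $p+\nu$.
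\end{theorem}
\begin{proof}
Let $J$ index the two-sided variables, and put $r=p+\nu$. Replacing $x_j$ by $1-x_j$ where necessary, we may assume that $z_j<1$ for all $z\in Z$ and $j\notin J$. Append the variables $\bar x_j=1-x_j$, $j\in J$. This gives a system $\sum_ja_j\xi_j=\tilde d$ of $r$ equations in $\xi=(x,\bar x)$, consisting of $Ax=d$ and $x_j+\bar x_j=1$.

For every real solution $\xi$, the columns $a_j$ with $\xi_j\neq0$ span $\R^r$. Indeed, let $(y,y')\in\R^p\times\R^J$ be orthogonal to them. Then $(A^Ty)_j=0$ whenever $x_j\notin\{0,1\}$, so $y=0$ by regularity. Since $x_j$ and $\bar x_j$ are not both zero, $y'=0$ follows. Consequently, $\tilde d$ is not a linear combination of fewer than $r$ columns.

For $z\in Z$ choose $y(z)\in\Lambda(z)$. For $j\in J$, put $y'_j(z)=-(\nabla q_0(z)+A^Ty(z))_j$ if $z_j=1$, and $y'_j(z)=0$ otherwise. With $\tilde y=(y,y')$, the KKT conditions give
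\begin{equation}\label{K1}
\xi_j\,a_j^T\tilde y=-\xi_j\,\partial_jq_0\quad\text{on }Z
\end{equation}
for all $j$, where $\partial_jq_0=0$ for the appended variables. Summing over $j$ and using $q_0(z)=\ell^*$, we obtain
\begin{equation}\label{K2}
\tilde d^T\tilde y(z)=-z^T\nabla q_0(z)=2c_0^Tz-2\ell^*.
\end{equation}

For an index set $S$ let $\pi_S=\prod_{j\in S}\xi_j$. Suppose that $S$ indexes at most $r-1$ linearly independent columns. We claim that $\pi_S\tilde y$ agrees on $Z$ with a polynomial map of degree at most $r$. We use downward induction on the size of $S$.

If $S$ has $r-1$ elements, then $\tilde d$ and the $a_j$, $j\in S$, form a basis of $\R^r$. By \eqref{K1} and \eqref{K2}, the inner product of $\pi_S\tilde y$ with each basis vector agrees on $Z$ with a polynomial of degree at most $r$. This proves the claim for $S$.

If $S$ is smaller, choose $c\in\R^r$ with $c^T\tilde d=1$ and $c^Ta_j=0$ for $j\in S$. Then $1=\sum_j(c^Ta_j)\xi_j$ on $Z$, so
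\[
\pi_S\tilde y=\sum_{j:\,c^Ta_j\neq0}(c^Ta_j)\,\pi_{S\cup\{j\}}\tilde y.
\]
Each set $S\cup\{j\}$ in the sum indexes independent columns, and the induction hypothesis applies.

For $S=\emptyset$, the claim shows that $y$ is interpolated on $Z$ by a polynomial map of degree at most $r$. Proposition \ref{p1} completes the proof.
\end{proof}

This bound is attained for all values of the parameters. The proof uses the symmetrization of Minsky and Papert \cite{MP}. The role of the sum $1+\sum_jw_j$ below is suggested by degree lower bounds for subset-sum equations \cite{IPS}.

\begin{theorem}\label{T3}
For all $p\geq1$ and $\nu\geq0$, there is a problem (QP) with $p$ equations, regular constraints and $\nu$ two-sided variables, for which every exact polynomial multiplier has degree at least $p+\nu$.
\end{theorem}
\begin{proof}
Rescaling the variables changes neither regularity, nor $\nu$, nor degrees, so we may use any box. Put $r=p+\nu$ and $R=r+1$. The variables are
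\[
u,v,s\in[0,R]^r,\qquad w_j,\bar w_j\in[0,R]\ \ (1\leq j<p),\qquad w_j\in[0,1]\ \ (p\leq j<r).
\]
Write $U=\sum_iu_i$, $V=\sum_iv_i$ and $W=\sum_{j=1}^{r-1}w_j$. The problem is
\begin{equation}\label{EX}
\begin{array}{ll}
\min & q_0=N\cdot P+\sum_{i=1}^ru_i(1-u_i)\\
\text{s.t.} & U+V-W=1,\\
& w_j+\bar w_j=1,\quad 1\leq j<p,
\end{array}
\end{equation}
where $N$ is a large number and
\[
P=\sum_{i=1}^r(u_i+v_i+s_i-1)^2+\sum_{i=1}^rs_i(u_i+v_i)+UV+\sum_{j=1}^{r-1}w_j(1-w_j).
\]

\emph{Regularity.} Take a real solution of the equations. Let $y\in\R^p$ be orthogonal to the columns of all variables that are not at a bound, and suppose that $y_1\neq0$. Then all $u_i$, all $v_i$ and all $w_j$ with $j\geq p$ are at a bound. So is one of $w_j,\bar w_j$ for each $j<p$. Modulo $R$, we therefore have $U+V\equiv0$, and each $w_j$ is congruent to $0$ or $1$. Thus $W+1$ is congruent to one of $1,\dots,r$, which contradicts $U+V=W+1$. Hence $y_1=0$. For $j<p$, the variables $w_j$ and $\bar w_j$ cannot both lie in $\{0,R\}$, so $y_{j+1}=0$ as well.

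\emph{The optimal set.} On $\X$ all $w_j$ lie in $[0,1]$, so each term of $P$ is non-negative. The zeros of $P$ in $\X$ are the points with binary $u,v,w$, with $s=e-u-v$ and $\bar w_j=1-w_j$, that are of one of two types:
\[
Z_1:\ v=0,\ U=W+1;\qquad\qquad Z_0:\ u=0,\ V=W+1.
\]
We show that $\sum_iu_i(1-u_i)\geq-2P$ on $\X$ near each such point $z$. For $z\in Z_0$ the left side is non-negative near $z$. For $z\in Z_1$, let $I=\{i:u_i(z)=1\}$, a set of $W(z)+1$ elements. Near $z$ in $\X$,
\[
\sum_iu_i(1-u_i)=\sum_iu_i(2-u_i)+V-W-1\geq W(z)-W-\sum_{i\in I}(u_i-1)^2.
\]
There we also have $|w_j-w_j(z)|\leq2w_j(1-w_j)$. For $i\in I$ we have $v_i+s_i\leq u_i$, and so
\[
(u_i-1)^2\leq2(u_i+v_i+s_i-1)^2+2u_i(v_i+s_i).
\]
Together with $\sum_iu_iv_i\leq UV$, this gives the asserted inequality. Outside these finitely many neighbourhoods, $P$ is bounded away from zero on $\X$. So $q_0\geq P$ on $\X$ for large $N$. It follows that $\ell^*=0$ and $Z=Z_0\cup Z_1$. The two-sided variables are exactly the $\nu$ variables $w_j$ with $j\geq p$.

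\emph{The multipliers.} At a point of $Z_1$, some $u_i$ equals $1$ and so is not at a bound. There $\partial P/\partial u_i=0$ and $\partial q_0/\partial u_i=-1$, which forces $y_1=1$. At a point of $Z_0$, some $v_i$ equals $1$ and $\partial q_0/\partial v_i=0$, which forces $y_1=0$. By Proposition \ref{p1}, every exact polynomial multiplier has $\alpha_1=1$ on $Z_1$ and $\alpha_1=0$ on $Z_0$.

\emph{The degree.} Suppose that $\deg\alpha_1\leq r-1$. Substitute $s=e-u-v$ and $\bar w_j=1-w_j$, and average over all binary $(u,v,w)$ with prescribed sums $(U,V,W)$. A monomial involving $i$, $j$ and $k$ distinct variables from the three groups has average
\[
\binom Ui\binom Vj\binom Wk\bigg/\left[\binom ri\binom rj\binom{r-1}k\right].
\]
So the average of $\alpha_1$ is a polynomial $G(U,V,W)$ of degree at most $r-1$. It satisfies
\[
G(t+1,0,t)=1,\qquad G(0,t+1,t)=0\qquad(t=0,1,\dots,r-1).
\]
Both left sides have degree at most $r-1$ in $t$, so both identities hold for all real $t$. For $t=-1$ they read $G(0,0,-1)=1$ and $G(0,0,-1)=0$, a contradiction.
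\end{proof}

We end by comparing Theorems \ref{T1} and \ref{T3}. For $p=1$, problem \eqref{EX} has $n=4r-1$ variables and the single equation $U+V-W=d$, with $d=1$. Its exact multipliers need degree $(n+1)/4$. For all but finitely many values of $d$, including every transcendental one, each quadratic objective over the same box has an exact multiplier of degree at most two.

\end{document}
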